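# A SHARP THRESHOLD FOR APPROXIMATING THE SOLUTION SELECTED BY THE PROXIMAL METHOD OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

> On a solvable linear program, the proximal method of multipliers converges to one of the primal-dual solutions. If the nearest solution is at distance $R$ from the starting point, then it is within $R$ of this limit. We show that, unless P = NP, no polynomial-time algorithm locates the limit to within $\theta R$ for any fixed $\theta<1$. The parameters of the method are assumed to grow moderately, for instance to be constant or a power of the iteration count. For polyhedral programs given by an oracle, exponentially many queries are necessary. By contrast, for efficiently computable moderate parameters, the limits of the proximal minimization algorithm and of the ordinary multiplier sequence on a linear program can be found to any fixed relative accuracy in polynomial time.

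**1. Introduction.** Let $C\subset R^n$ be a polyhedral convex set, and let $f_0,\dots,f_m$ be finite polyhedral convex functions. We suppose throughout that the problem

$$\text{minimize } f_0(x) \text{ over } x\in C \text{ subject to } f_i(x)\le 0,\quad i=1,\dots,m, \tag{P}$$

has an optimal solution, so that its dual has one too. We call (P) a *linear program* if the $f_i$ are affine and all data, including the starting point, are rational numbers written in binary.

Rockafellar [1] treated three methods for (P) as instances of the proximal point algorithm [2],

$$z^{k+1}=(I+c_kT)^{-1}(z^k),\qquad 0<c_0\le c_1\le\cdots. \tag{1.1}$$

The *proximal minimization algorithm* corresponds to $T_f=\partial f$, where $f$ is the essential objective of (P). The *method of multipliers* corresponds to $T_g=-\partial g$, where $g$ is the essential dual objective. The *proximal method of multipliers* corresponds to the saddle operator $T_l$ of the Lagrangian $l$. There $z=(x,y)$, and (1.1) reads

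$$x^{k+1}=\arg\min_{x\in C}\Big\{f_0(x)+\frac1{2c_k}\sum_{i=1}^m{\max}^2\{0,y_i^k+c_kf_i(x)\}+\frac1{2c_k}|x-x^k|^2\Big\},$$

$$y_i^{k+1}=\max\{0,y_i^k+c_kf_i(x^{k+1})\}.$$

A feature emphasized in [1] is that $z^k$ converges to a single point $z^\infty$ of the solution set $S=T^{-1}(0)$, however large that set may be. Our question is whether one can tell, even roughly, which point it will be. Running the method does not settle this efficiently, since exponentially many iterations may be required.

Some information comes free of charge. The iterates never move away from a solution (Fejér monotonicity [3, Chap. 5]), so

$$z^\infty\in S,\qquad |z^\infty-z|\le|z^0-z|\quad\text{for all } z\in S. \tag{1.2}$$

In particular, if $\hat z$ is the point of $S$ nearest to $z^0$, then

$$|z^\infty-\hat z|\le R,\qquad\text{where } R=\operatorname{dist}(z^0,S). \tag{1.3}$$

For a linear program, $\hat z$ can be computed in polynomial time by convex quadratic programming [4]. The issue is whether the error $R$ can be reduced.

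Put $t_k=c_0+\dots+c_{k-1}$. We call $\{c_k\}$ *moderate* if, for some $\alpha\ge1$ and $\delta\in(0,1]$,

$$c_k\le\alpha(1+t_k)^{1-\delta}\quad\text{for all } k. \tag{1.4}$$

Bounded sequences are moderate, and so are the positive powers of $k+1$. One moderate sequence is fixed for the whole paper. Some such restriction is necessary (§6).

For the first two methods on linear programs, the error can be reduced to $\epsilon R$ in time polynomial in the input length and $1/\epsilon$, provided the $c_k$ are efficiently computable (Theorem 1). This follows quickly from classical estimates, and we include it for comparison.

Our main result is that the third method behaves in the opposite way. Unless P = NP, *the bound (1.3) cannot be improved in polynomial time by any constant factor* (Theorem 3). This holds even for linear programs with $C=R^n$ whose solution set is a known cube and whose unique dual solution is supplied as $y^0$. More generally, the solution set can be any prescribed rational polytope, with the starting point displaced orthogonally from it. One then cannot even name a point satisfying (1.2) that is at distance at least $\epsilon R$ from the limit, for any fixed $\epsilon>0$. For polyhedral programs accessed through an oracle, we prove an exponential lower bound at every accuracy $\theta R$, $\theta<1$, without any complexity hypothesis (Theorem 4).

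The closest earlier results concern other algorithms. Disser and Skutella [5] showed that the simplex method implicitly solves NP-hard problems. Fearnley and Savani [6] showed that finding the solution it selects under Dantzig's rule is PSPACE-complete, and Chatziafratis, Roughgarden and Wang [7] obtained PSPACE-hardness for online gradient descent. These proofs make the iterations carry out a discrete computation. The mappings in (1.1), however, are nonexpansive, so the outcome of a computation performed at a small scale cannot simply be magnified to the scale $R$. We know of no earlier inapproximability result for the limit of such an iteration at a fixed relative accuracy.

The proof exploits the rotation which $T_l$ can produce and a subdifferential cannot. A system of oscillators scans all truth assignments of a formula. If a satisfying assignment exists, the oscillators repeatedly strike a sequence of weak penalty terms, which convert their amplitude into a prescribed displacement along $S$. Several ingredients have precedents. Scanning by oscillators appears in Blondel and Portier [8] and Bell et al. [9]. The gap between satisfiable and unsatisfiable formulas comes from Håstad's theorem [10]. Turning a vector with little loss through many small projections is familiar from counterexamples such as Hundal's [11]. The last step uses the left-set method of Ogiwara and Watanabe [12].

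After preliminaries in §2, the first two methods are treated in §3. The construction for the third is given in §4 and applied in §5. Extensions and limitations are discussed in §6.

**2. Resolvents and trajectories.** Let $T$ be maximal monotone and $w^0\in T(z^0)$. The resolvents $(I+cT)^{-1}$ are nonexpansive. Since $z^0=(I+cT)^{-1}(z^0+cw^0)$, the sequence (1.1) with a constant parameter $c$ satisfies

$$|z^{k+1}-z^k|\le c|w^0|. \tag{2.1}$$

Let $z^k$ and $\tilde z^j$ be generated from $z^0$ by arbitrary positive parameters $c_i$ and $\tilde c_i$, with partial sums $t_k$ and $\tilde t_j$. Kobayashi's inequality [13] (see also [14]) states that

$$|z^k-\tilde z^j|\le|w^0|\Big[(t_k-\tilde t_j)^2+\sum_{i<k}c_i^2+\sum_{i<j}\tilde c_i^{\,2}\Big]^{1/2}. \tag{2.2}$$

As the parameters tend to zero, such sequences converge to the *trajectory* of $T$. This is the unique Lipschitz solution of $\dot z(t)\in-T(z(t))$ a.e. with $z(0)=z^0$, and its speed is at most $|w^0|$ [15].

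Let $0<c\le\bar t$, let $k$ be the first index with $t_k\ge\bar t$, and suppose $c_i\le c$ for $i<k$. Passing to the limit in (2.2), we get

$$|z^k-z(\bar t)|\le2|w^0|(c\bar t)^{1/2}. \tag{2.3}$$

For $T_l$, small parameters can be obtained by changing the problem. Multiplying $f_0,\dots,f_m$ by $\lambda\in(0,1]$ multiplies $T_l$ by $\lambda$. This leaves $S$ unchanged and amounts to replacing $c_k$ by $\lambda c_k$. By (1.4),

$$\lambda c_k\le\alpha\lambda^\delta(1+\bar t)\quad\text{whenever }\lambda t_k<\bar t. \tag{2.4}$$

The right side is at most $c$ for a rational $\lambda$ whose binary length is polynomial in those of $c$ and $\bar t$.

**3. Primal and dual applications: approximation of the limit.** When $T=\partial\phi$ for a closed proper convex function $\phi$ attaining its minimum, the sequence (1.1) obeys Güler's estimate [16]:

$$\operatorname{dist}(0,\partial\phi(z^k))\le R/t_k\qquad(k\ge1). \tag{3.1}$$

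Because of this, long stretches of the iteration can be replaced by a few large steps.

THEOREM 1. *Suppose the moderate parameters $c_k$ are rational and computable in time polynomial in $k$. For a linear program and $T=T_f$ or $T=T_g$, a point within $\epsilon R$ of $z^\infty$ can be computed in time polynomial in the input length and $1/\epsilon$.*

PROOF. Let $\phi$ be $f$ or $-g$, and write the constraints as $Ax\le b$. Each nonempty set $\partial f(x)$ is the cost vector plus a cone generated by constraint normals. Each nonempty set $\partial(-g)(y)$ is the image of a face of $C$ under $x\mapsto b-Ax$, plus a face of $-R^m_+$. The distance of such a set from the origin, in the maximum norm, is the value of a linear program of polynomial size. It is therefore either zero or bounded below by a positive number of polynomial length. Likewise $R$ has an upper bound of polynomial length. By (3.1), there is an integer $L$, polynomial in the input length, such that $z^k=z^\infty$ whenever $t_k\ge2^L$.

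Let $Q=\lceil(4L/\epsilon)^2\rceil$. By (1.4) and $t_k\ge kc_0$, there is an index $k_0$, polynomial in $Q$, with $t_{k_0}\ge1$ and $c_k\le t_k/Q$ for all $k\ge k_0$. Compute $z^{k_0}$ directly.

Put $\tau_j=2^jt_{k_0}$, and let $k_j$ be the first index with $t_{k_j}\ge\tau_j$. The parameters $c_i$ with $k_j\le i<k_{j+1}$ are at most $2\tau_j/Q$, and their sum differs from $\tau_j$ by at most $2\tau_j/Q$. Replace this block by $Q$ steps with parameter $\tau_j/Q$. If both blocks start at $z^{k_j}$, then by (2.2) and (3.1) their results differ by at most

$$R(8/Q^2+3/Q)^{1/2}\le4R/\sqrt Q.$$

By nonexpansiveness, replacing the blocks $j=0,\dots,L-1$ gives a point within $4LR/\sqrt Q\le\epsilon R$ of $z^{k_L}=z^\infty$.

We have used $k_0+LQ$ resolvents. Each is computed by convex quadratic programming [4] and is piecewise affine with coefficients of polynomial length. Hence the lengths of the iterates also remain polynomial. ∎

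**4. Minimax application: steering the trajectory.** From now on, $Z\subset R^d$ is a rational polytope which has nonempty interior and contains $0$. We say that (P), with its starting point $(x^0,y^0)$, has *shape* $Z$ if:

(a) its set of optimal solutions is $Z\times\{0\}\subset R^d\times R^{n-d}$;

(b) $x^0$ is a unit vector in $\{0\}\times R^{n-d}$;

(c) $y^0$ is the only dual optimal solution.

In this situation $R=1$, and the proximal method of multipliers gives $x^\infty=(s^\infty,0)$. Condition (1.2) says exactly that $s^\infty$ belongs to the compact convex set

$$F(Z)=\{p\in Z : |p-s|^2\le1+|s|^2\text{ for all } s\in Z\}.$$

We first lay out a route from the starting point to any $p\in F(Z)$. The coordinate $\rho$ will be the amplitude of the oscillators.

PROPOSITION 1. *Let $p\in F(Z)$, let $J\ge5$ be an integer, and put $\beta=10/J^2$. There are rational points $e_i=(\rho_i,s_i)\in[0,1]\times Z$, $i=0,\dots,J$, with $e_0=(1,0)$, $\rho_J=0$ and $|s_J-p|\le1/J$, for which the following holds. Each affine function*

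$$h_i(e)=|e-e_{i+1}|^2-|e-e_i|^2,\qquad e=(\rho,s),\quad 0\le i<J,$$

*is Lipschitz with modulus $1$, is increasing in $\rho$, and satisfies*

$$h_i\le\beta/2\quad\text{on }(\{0\}\times Z)\cup\{e_i,\dots,e_J\}. \tag{4.1}$$

PROOF. Taking $s=0$ in the definition of $F(Z)$ gives $|p|\le1$. For $0\le\tau\le1$ let

$$e(\tau)=(\rho(\tau),\tau p),\qquad\rho(\tau)=\big[1-\tau(1-|p|^2)-\tau^2|p|^2\big]^{1/2}.$$

Here $\rho$ decreases strictly from $1$ to $0$, so the curve has length at most $2$. For $s\in Z$,

$$|e(\tau)-(0,s)|^2=(1-\tau)(1+|s|^2)+\tau|p-s|^2,$$

which is nonincreasing in $\tau$ because $p\in F(Z)$. By the monotonicity of $\rho$, the distance $|e(\tau)-e(\tau')|$ is also nonincreasing in $\tau$ for $\tau\le\tau'$.

Divide the curve into $J$ arcs of equal length, with endpoints $e_i$. Then $h_i\le0$ on $\{0\}\times Z$ and at $e_{i+1},\dots,e_J$, while $h_i(e_i)\le4/J^2<\beta/2$. Thus (4.1) holds strictly. Since $Z$ is compact, it survives a small perturbation of $e_1,\dots,e_J$ to rational points of $[0,1]\times Z$, keeping $\rho_J=0$ and the $\rho_i$ strictly decreasing. The gradient $2(e_i-e_{i+1})$ of $h_i$ then has positive first component, and its squared norm is $4h_i(e_i)\le2\beta\le1$. ∎

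We now define a model problem. Let $p_1,\dots,p_N\in F(Z)$, and let $e_{\nu i}=(\rho_{\nu i},s_{\nu i})$ and $h_{\nu i}$ be furnished by Proposition 1 for $p_\nu$, with a common $J$. Let $M$ be a perfect square, let $\omega_1,\dots,\omega_M$ be nonzero integers, and let $a^1,\dots,a^N$ be rational unit vectors in $R^M$. Set

$$\eta=\frac{\beta^2}2,\quad\Lambda=1+\max_\gamma|\omega_\gamma|,\quad\Gamma=\frac{20\Lambda}{\beta^2},\quad\kappa=\frac\beta{4\Gamma},\quad\bar t=J\Gamma\kappa^{-NJ}. \tag{4.2}$$

Number the pairs $(\nu,i)$, $0\le i<J$, by $j=(\nu-1)J+i+1$. For $(s,u)\in R^d\times R^M$ define

$$r_j(s,u)=h_{\nu i}(a^\nu\cdot u,s)-\beta,\qquad H(s,u)=\sum_{j=1}^{NJ}\kappa^j\max\{0,r_j(s,u)\}.$$

The functions $r_j$ and $H$ are Lipschitz with modulus $1$. Let $D=Z\times[-M^{-1/2},M^{-1/2}]^M$. On $D$ we have $|u|\le1$, and Proposition 1 gives

$$r_j(s,u)\le\max\{0,a^\nu\cdot u\}-\beta/2. \tag{4.3}$$

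In particular, on $D$ one has $r_j\le1$ always, and $r_j<0$ whenever $a^\nu\cdot u\le\eta$. The model problem is

$$\text{minimize } H(s,u)-\sum_\gamma\omega_\gamma u_\gamma\ \text{ over } D\ \text{ subject to }\ \omega_\gamma u_\gamma\le0,\quad\gamma=1,\dots,M. \tag{4.4}$$

Its objective is nonnegative on the feasible set and vanishes there exactly when $u=0$. Since $H$ vanishes near $Z\times\{0\}$, the Kuhn-Tucker conditions at a point $(s,0)$ with $s\in\operatorname{int}Z$ force $y=(1,\dots,1)$. We start from this $y$, with $s=0$ and $u=M^{-1/2}(1,\dots,1)$. The problem then has shape $Z$.

Write $v=y-(1,\dots,1)$ and $z=(s,u,v)$. Let $V=\{v: v_\gamma\ge-1\text{ for all }\gamma\}$ and $W=\operatorname{diag}(\omega_\gamma)$. The Lagrangian on $D\times V$ is $H(s,u)+v\cdot Wu$, so its saddle operator is

$$T=\Omega+\partial(H+\delta_{D\times V}),\qquad\Omega(s,u,v)=(0,Wv,-Wu), \tag{4.5}$$

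where $\delta_{D\times V}$ is the indicator function. The linear mapping $\Omega$ is skew. On its own it would produce the $2\pi$-periodic motion

$$\bar u_\gamma(t)=M^{-1/2}\cos\omega_\gamma t,\qquad\bar v_\gamma(t)=M^{-1/2}\sin\omega_\gamma t.$$

The starting point is $z^0=(0,\bar u(0),0)$, and $T(z^0)$ contains a vector $w^0$ with $|w^0|\le\Lambda$.

PROPOSITION 2. *Suppose that, for some index $\nu$ and some time $t^*$,*

$$a^\nu\cdot\bar u(t^*)\ge1-\eta,\qquad a^\mu\cdot\bar u(t)\le\eta\quad\text{for all } t\text{ and all }\mu<\nu. \tag{4.6}$$

*Then the trajectory of (4.5) from $z^0$ satisfies $|z(\bar t)-(s_{\nu J},0,0)|^2\le40/J$.*

PROOF. Let $E(t)$ be any path in $D\times V$ with $\dot E=-\Omega E$. Skewness and the subgradient inequality give

$$\frac d{dt}|z(t)-E(t)|^2\le2\big[H(E(t))-H(z(t))\big]\quad\text{a.e.} \tag{4.7}$$

With $E=0$ this yields

$$|z(t)|\le1,\qquad\int_0^\infty H(z(t))\,dt\le\tfrac12. \tag{4.8}$$

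We claim that for each $j$, every closed interval in $[0,\infty)$ of length $\Gamma\kappa^{-j}$ contains a time $t$ with

$$t\equiv t^*\pmod{2\pi},\qquad r_j(z(t))\le\beta. \tag{4.9}$$

Suppose $t\equiv t^*$ and $r_j(z(t))>\beta$. The speed of $z$ is at most $\Lambda$, so $r_j(z(\cdot))>\beta/2$ on $[t,t+\beta/(2\Lambda)]$. This interval contributes at least $\kappa^j\beta^2/(4\Lambda)$ to the integral in (4.8). Such intervals are disjoint, so there are at most $2X$ such times, where $X=\Lambda\kappa^{-j}/\beta^2>1$. An interval of length $\Gamma\kappa^{-j}=20X$ contains at least $3X-1>2X$ times congruent to $t^*$. This proves the claim.

We drop the subscript $\nu$ and compare $z$ successively with the paths

$$E_i(t)=(s_i,\rho_i\bar u(t),\rho_i\bar v(t)),\qquad i=0,\dots,J,$$

all of which are admissible in (4.7). Fix $i<J$, and let $j$ be the number of the pair $(\nu,i)$.

The first $j$ terms of $H$ vanish along $E_i$. For terms belonging to $\mu<\nu$, this follows from (4.3) and (4.6). For the term $(\nu,i')$ with $i'\le i$, it follows from

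$$h_{i'}(\rho_i\,a^\nu\cdot\bar u(t),s_i)\le h_{i'}(e_i)\le\beta/2.$$

The remaining terms sum to at most $2\kappa^{j+1}$. By (4.7), the quantity $|z-E_i|^2$ therefore increases by at most $4\Gamma\kappa=\beta$ over any interval of length at most $\Gamma\kappa^{-j}$.

Next let $t$ satisfy (4.9). Write $z(t)=(s,u,v)$ and $\rho=u\cdot\bar u(t)+v\cdot\bar v(t)$. Since $(\bar u(t),\bar v(t))$ is a unit vector,

$$|z(t)-E_{i+1}(t)|^2-|z(t)-E_i(t)|^2=h_i(\rho,s). \tag{4.10}$$

By (4.6) and periodicity, this unit vector is within $\sqrt{2\eta}=\beta$ of $(a^\nu,0)$. Hence $|\rho-a^\nu\cdot u|\le\beta$ by (4.8), and (4.10) is at most $r_j(z(t))+2\beta\le3\beta$.

Set $\tau_0=0$, and choose successively $\tau_{i+1}\in[\tau_i,\tau_i+\Gamma\kappa^{-j}]$ satisfying (4.9) for the number $j$ of $(\nu,i)$. The two estimates give

$$|z(\tau_{i+1})-E_{i+1}(\tau_{i+1})|^2\le|z(\tau_i)-E_i(\tau_i)|^2+4\beta.$$

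Since $z(0)=E_0(0)$, we obtain $|z(\tau_J)-E_J|^2\le4J\beta=40/J$, with $\tau_J\le\bar t$. The path $E_J=(s_J,0,0)$ is constant and $H(E_J)=0$, so (4.7) preserves this bound at all later times. ∎

**5. Minimax application: the threshold.** The next result makes (4.6) express satisfiability. We use Håstad's theorem [10] in the following form. For each fixed $\eta>0$, a Boolean formula can be transformed in polynomial time into a list of equations $X_iX_jX_k=b$, each in three distinct variables, with $X_i,b\in\{\pm1\}$, such that the average $\Psi(X)$ of $bX_iX_jX_k$ over the list satisfies

$$\max\Psi\ge1-\eta/2\ \text{ if the formula is satisfiable},\qquad\max\Psi\le\eta/2\ \text{ otherwise}.$$

Since $\Psi$ is multilinear and odd, in the second case $|\Psi|\le\eta/2$ whenever all $X_i\in[-1,1]$.

PROPOSITION 3. *Fix $N$ and $\eta>0$. From formulas $\Phi_1,\dots,\Phi_N$ one can compute in polynomial time a perfect square $M$, nonzero integers $\omega_1,\dots,\omega_M$, and rational unit vectors $a^1,\dots,a^N$ with the following properties. If $\Phi_\nu$ is satisfiable, then $a^\nu\cdot\bar u(t)\ge1-\eta$ for some $t$. If it is not, then $a^\nu\cdot\bar u(t)\le\eta$ for all $t$.*

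PROOF. Transform the formulas into $N$ lists with disjoint sets of variables, numbered consecutively from $1$. Let $\Psi_\nu$ be the average for list $\nu$, and let $\Psi_\nu^+$ be the same average with every $b$ replaced by $1$. If a list has $m_\nu$ equations, repeat each of them $2m_\nu$ times. Fix an even integer $B$ with $3N\pi/(B-1)\le\eta/2$.

An index $\gamma$ consists of one equation from each list, together with a sign for each of the $3N$ variables occurring in these equations. There are $M=\prod_\nu16m_\nu^2$ indices. Let $\omega_\gamma=\sum\pm B^i$, the sum being taken over those $3N$ variables with the chosen signs. A signed sum of distinct powers of $B$ is nonzero. Let $a^\nu_\gamma$ be $M^{-1/2}$ times the right side of the equation chosen from list $\nu$.

Averaging first over the signs and then over the equations, we find

$$a^\nu\cdot\bar u(t)=\Psi_\nu(X(t))\prod_{\mu\ne\nu}\Psi_\mu^+(X(t)),\qquad X_i(t)=\cos B^it. \tag{5.1}$$

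Every factor has absolute value at most $1$. This proves the assertion for an unsatisfiable formula.

Given any assignment $X_i=(-1)^{d_i}$ with $d_i\in\{0,1\}$, put $t^*=\pi\sum_id_iB^{-i}$. Modulo $2\pi$, the number $B^it^*$ is within $\pi/(B-1)$ of $\pi d_i$. Thus

$$|\cos B^it^*-X_i|\le\pi/(B-1). \tag{5.2}$$

If $\Phi_\nu$ is satisfiable, choose an assignment which maximizes $\Psi_\nu$ and equals $1$ on the variables of the other lists. The right side of (5.1) is an average of signed monomials of degree $3N$. At $t^*$ it is therefore at least $1-\eta/2-3N\pi/(B-1)\ge1-\eta$. ∎

THEOREM 2. *Fix a moderate sequence $\{c_k\}$, a polytope $Z$ as in §4, points $p_1,\dots,p_N\in F(Z)$, and $\epsilon>0$. From formulas $\Phi_1,\dots,\Phi_N$ one can construct in polynomial time a linear program of shape $Z$, with $C=R^n$, having the following property. If $\Phi_\nu$ is the first satisfiable formula in the list, then the limit of the proximal method of multipliers satisfies $|s^\infty-p_\nu|<\epsilon$.*

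PROOF. Fix $J\ge5$ with $(40/J)^{1/2}+1/J<\epsilon/2$, and fix the points of Proposition 1. These do not depend on the formulas. Form the model (4.4) with the data of Proposition 3, so that (4.6) holds for the first satisfiable formula. As $NJ$ is a constant, the numbers (4.2) have polynomial length.

It remains to convert the model into a linear program without disturbing the iteration. Write $D=\{x: Gx\le q\}$, where $x=(s,u)$ and $G$ has no zero row, and consider

$$\begin{aligned}&\text{minimize }\ \sum_j\kappa^j\xi_j-\sum_\gamma\omega_\gamma u_\gamma\\&\text{subject to }\ Wu\le0,\quad r_j(x)-\xi_j\le0,\quad-\xi_j\le0,\quad Gx-q\le0.\end{aligned} \tag{5.3}$$

Its optimal set is $Z\times\{0\}\times\{0\}$. At an optimal point with $s\in\operatorname{int}Z$, the active constraints are $Wu\le0$ and $-\xi\le0$. Their gradients are independent, so the dual solution is unique.

Let $y',y'',y'''$ be the multipliers of the last three groups of constraints, and put $\zeta=(\xi,y',y'',y''')$. Denote the Lagrangian of (5.3) by $l_1(z,\zeta)$ and its saddle operator by $T_1$. The zeros of $T_1$ are the points $(s,0,0,\bar\zeta)$, $s\in Z$, with a single vector $\bar\zeta$.

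We claim that a number $\Theta\ge|\bar\zeta|$ can be computed in polynomial time such that

$$w\in T(z),\ |z|\le1,\ |w|\le\Lambda\quad\Longrightarrow\quad(w,0)\in T_1(z,\zeta)\text{ for some }|\zeta|\le\Theta. \tag{5.4}$$

Indeed, by (4.5) the $x$-component of $w$ has the form

$$(0,Wv)+\sum_jy_j'\nabla r_j+G^{\mathsf T}y'''.$$

Here $y_j'\in[0,\kappa^j]$ equals $0$ if $r_j(x)<0$ and $\kappa^j$ if $r_j(x)>0$, while $y'''\ge0$ is complementary to $q-Gx$. Put $\xi_j=\max\{0,r_j(x)\}$ and $y_j''=\kappa^j-y_j'$. Then $\partial l_1/\partial\xi_j=0$, and the last three groups of constraints hold with complementary slackness. The $v$-components of $T$ and $T_1$ coincide. Hence $(w,0)\in T_1(z,\zeta)$.

The entries of $\xi,y',y''$ lie in $[0,1]$. Moreover $|G^{\mathsf T}y'''|\le2\Lambda$, so for a fixed rational $\tilde x\in\operatorname{int}D$,

$$y'''\cdot(q-G\tilde x)=G^{\mathsf T}y'''\cdot(x-\tilde x)\le2\Lambda\operatorname{diam}D.$$

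All entries of $q-G\tilde x$ are positive. This bounds $y'''$ and proves (5.4).

We now shrink the added variables. For $\sigma>0$, replace $\xi$ by $\xi/\sigma$ in (5.3) and divide the last three groups of constraints by $\sigma$. The new Lagrangian is $l_1(z,\zeta/\sigma)$, so its saddle operator $T_\sigma$ satisfies

$$(w,0)\in T_\sigma(z,\sigma\zeta)\iff(w,0)\in T_1(z,\zeta).$$

With the starting point $(z^0,\sigma\bar\zeta)$, this linear program has shape $Z$.

Choose a rational $c\in(0,\bar t]$ with $6\Lambda(c\bar t)^{1/2}\le\epsilon/4$, and put $K=\lceil\bar t/c\rceil$. Next choose a rational $\sigma$ with $(2K+4)\sigma\Theta\le\epsilon/4$. Finally choose $\lambda$ so that the right side of (2.4) is at most $c$. All these numbers can be taken of polynomial length. The required program is the one just described, with its objective and constraints multiplied by $\lambda$.

To verify this, let $z^k$ be the iterates for the model operator $T$ with constant parameter $c$. We have $|z^k|\le1$, and by (2.1) the vectors $w^k=(z^{k-1}-z^k)/c\in T(z^k)$ have norm at most $\Lambda$. For $k\ge0$ let $\zeta^k$ correspond to $(z^k,w^k)$ in (5.4). Then

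$$(z^k,\sigma\zeta^k)=(I+cT_\sigma)^{-1}(z^{k-1},\sigma\zeta^k)\qquad(k\ge1).$$

Let $\tilde z^k$ be the iterates for $T_\sigma$ with parameter $c$, starting at $\tilde z^0=(z^0,\sigma\zeta^0)$. Nonexpansiveness gives

$$|\tilde z^k-(z^k,0)|\le|\tilde z^{k-1}-(z^{k-1},0)|+2\sigma\Theta.$$

Together with (2.3) for $T$, this implies

$$|\tilde z^K-(z(\bar t),0)|\le(2K+1)\sigma\Theta+2\Lambda(c\bar t)^{1/2}. \tag{5.5}$$

The actual method is the iteration for $T_\sigma$ with parameters $\lambda c_k$. Consider it at the first index with $\lambda t_k\ge\bar t$. We have $(w^0,0)\in T_\sigma(\tilde z^0)$. If the method started at $\tilde z^0$, two applications of (2.3) would therefore place it within $4\Lambda(c\bar t)^{1/2}$ of $\tilde z^K$. Its true starting point is within $2\sigma\Theta$ of $\tilde z^0$. By (5.5) and Proposition 2, its distance from the zero $(s_{\nu J},0,0,\sigma\bar\zeta)$ is thus at most

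$$(40/J)^{1/2}+6\Lambda(c\bar t)^{1/2}+(2K+4)\sigma\Theta<\epsilon-1/J.$$

This distance never increases afterwards. Since $|s_{\nu J}-p_\nu|\le1/J$, the theorem follows. ∎

In particular, for any two distinct points of $F(Z)$ and sufficiently small $\epsilon$, it is NP-hard to decide which of them is within $\epsilon$ of the limit: take $N=2$ with $\Phi_2$ trivially satisfiable. Larger values of $N$ give the sharp threshold.

THEOREM 3. *Suppose* P ≠ NP, *and let the proximal method of multipliers be executed with a fixed moderate sequence $\{c_k\}$.*

(a) *For a constant $\theta>0$, there is a polynomial-time algorithm which computes, for every solvable linear program, a point within $\theta R$ of $x^\infty$ if and only if $\theta\ge1$. For each $\theta<1$, the impossibility already holds for programs with $C=R^n$ and shape $[0,1]^d$, where $d$ depends only on $\theta$.*

(b) *Fix $Z$ as in §4 and $\epsilon>0$. There is no polynomial-time algorithm which computes, for every linear program of shape $Z$, a point $p\in F(Z)$ with $|p-s^\infty|\ge\epsilon$.*

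PROOF. Fix $N\ge2$. By an *eliminator* we mean a polynomial-time procedure which, given $N$ formulas, returns an index in $\{1,\dots,N\}$ that is not the index of the first satisfiable one. If none is satisfiable, any index is allowed.

An eliminator would decide satisfiability, by the following argument in the manner of [12]. Given $\Phi$, maintain a lexicographically ordered list of fewer than $N$ partial assignments, all to the same initial segment of the variables. Begin with the empty assignment. At each stage extend every member in both ways. While the list has $N$ or more members, substitute the first $N$ into $\Phi$, apply the eliminator, and delete the member it indicates. If $\Phi$ is satisfiable, the prefix of its lexicographically first satisfying assignment is never deleted, because it gives the first satisfiable formula in any group containing it. At the end, fewer than $N$ complete assignments remain to be tested. Thus no eliminator exists.

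(a) The case $\theta\ge1$ follows from (1.3). For $\theta<1$, choose $N\ge2$ and $\epsilon>0$ with $\theta+\epsilon<(1-1/N)^{1/2}$. Let $Z=[0,1]^N$, and let $p_1,\dots,p_N$ be the unit coordinate vectors. They belong to $F(Z)$, since $p_\nu\cdot s\ge0$ on $Z$. Every $p\in R^N$ satisfies

$$\frac1N\sum_{\mu=1}^N|p-p_\mu|^2\ge1-\frac1N, \tag{5.6}$$

the minimum being attained at the centroid.

Apply the supposed algorithm to the program of Theorem 2, and let $p$ consist of the first $N$ coordinates of its output. If $\Phi_\nu$ is the first satisfiable formula, then $|p-p_\nu|<\theta+\epsilon$. By (5.6), $p_\nu$ is not a farthest one of the $p_\mu$ from $p$. Returning the index of a farthest one would be an eliminator.

(b) Choose $p_1,\dots,p_N\in F(Z)$, $N\ge2$, so that every point of $F(Z)$ is within $\epsilon/3$ of one of them. Apply Theorem 2 with $\epsilon/2$ in place of $\epsilon$. From the output $p$ of the supposed algorithm, and fixed rational approximations to the $p_\mu$, we can find an index $\mu$ with $|p-p_\mu|<\epsilon/2$. If $\Phi_\mu$ were the first satisfiable formula, we would have $|p-s^\infty|<\epsilon$. Returning $\mu$ would therefore be an eliminator. ∎

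For the final result, the objective $f_0$ is hidden and everything else is known. A *query* returns either the value and subdifferential of $f_0$ at a chosen point of $C$, or the point $(I+cT_l)^{-1}(z)$ for any chosen $z$ and $c>0$. Thus the large steps used in Theorem 1 are available. The proof uses a hidden random direction, as is usual for oracle lower bounds [17].

THEOREM 4. *Fix a moderate sequence $\{c_k\}$ and $\theta\in(0,1)$. There are constants $d$ and $\chi>0$ such that the following holds for every perfect square $M$. There is a finite family of polyhedral programs of shape $[0,1]^d$, with $n=M+d$ and $m=M$, which differ only in $f_0$. On this family, any randomized algorithm which for every member finds, with probability at least $1/2$, a point within $\theta R$ of the limit $x^\infty$ of the proximal method of multipliers must make at least $e^{\chi M}/4$ queries in the worst case.*

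PROOF. Choose $\epsilon>0$ with $\theta+\epsilon<1$ and an integer $d\ge4/(1-(\theta+\epsilon)^2)$. Let $Z=[0,1]^d$, and fix $J$ as in the proof of Theorem 2. Take $\omega_\gamma=B^\gamma$, where $B$ is even and $\pi/(B-1)\le\eta$.

For each unit coordinate vector $p\in R^d$ and each $a\in\{\pm M^{-1/2}\}^M$, form the model (4.4) with $N=1$, $p_1=p$ and $a^1=a$. By (5.2), some $t^*$ satisfies $a\cdot\bar u(t^*)\ge1-\eta$. Multiply the objectives and constraints by a common small $\lambda$. Proposition 2, (2.3) and (2.4) then give $|s^\infty-p|<\epsilon$ for every member.

Draw $p$ and $a$ independently and uniformly. Consider an algorithm making at most $Q$ queries, and fix its random choices. Run it for at most $Q$ queries on the program in which $H$ is replaced by zero. Each query determines a point $(s,u)\in D$, namely the point of evaluation or the primal part of the resolvent. These points and the output are independent of $(p,a)$.

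If $a\cdot u\le\eta$, then $H$ vanishes near $(s,u)$ by (4.3), and the answer to the query is also correct for the member $(p,a)$. Since $|u|\le1$, Hoeffding's inequality bounds the probability of $a\cdot u>\eta$ by $e^{-\chi M}$, where $\chi=\eta^2/2$. The two runs therefore coincide except with probability at most $Qe^{-\chi M}$.

By (5.6), a ball of radius $\theta+\epsilon$ contains at most $1/(1-(\theta+\epsilon)^2)\le d/4$ unit coordinate vectors. The probability of success is thus at most $1/4+Qe^{-\chi M}$. Averaging over the algorithm's random choices gives the result. ∎

**6. Concluding comments.** The construction does not depend on exact arithmetic in the iteration. Suppose the starting point is moved by $\Delta$ and the subproblems are solved under criterion (A‴) of [1], with tolerances $\epsilon_k$. By [1, Proposition 8] and nonexpansiveness, the limit moves by at most $\Delta+\sum_k\epsilon_k$. This amount is simply added to $\epsilon$ in Theorem 2, and it need not decrease with the size of the formulas.

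Theorem 2 and the negative assertions of Theorem 3 also hold for the primal-dual hybrid gradient method [18] with a fixed step $c$ in both variables. For constraints $Ax\le b$, that method satisfies

$$z^{k+1}=(I+cT_l)^{-1}\big(z^k+cE(z^{k+1}-z^k)\big),\qquad E(x,y)=(A^{\mathsf T}y,Ax).$$

When $c\|A\|\le1/2$, it is a proximal point algorithm in the norm defined by $I-cE$ [19]. In the proof of Theorem 2, both $\|A\|$ and the step lengths are $O(\lambda)$, with constants of polynomial length. Each step thus differs from (1.1) by $O(\lambda^2)$, and the total discrepancy over the $O(1/\lambda)$ steps considered there is $O(\lambda)$. Afterwards the distance to any solution grows at most by the factor $\sqrt3$. It suffices to decrease $\epsilon$ and $\lambda$ accordingly.

The growth condition (1.4) cannot simply be dropped. The set $T_l(z^{k+1})$ always contains a vector of norm at most $R/c_k$. If $c_k=2^k$, Hoffman's bound on the polyhedral pieces of the graph of $T_l$ places the iterate within $\epsilon R/2$ of $S$ after polynomially many steps. By Fejér monotonicity it is then within $\epsilon R$ of its limit.

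Our results concern the worst case, and the coefficients of the programs constructed range over exponentially different magnitudes. We do not know whether the same threshold holds for polynomially bounded integer data. Theorem 3(b) is proved only for starting points displaced orthogonally from the solution set. Finally, we have determined the accuracy at which hardness begins, but not the exact complexity beyond it. In particular, it is open whether approximation within $\theta R$, for fixed $\theta\in(0,1)$, can be carried out in the polynomial hierarchy.
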